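# Complexity of Recognizing Level Sets of M-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note proves that the level sets of M-convex functions in six or more variables, infinite sets included, form a non-Borel family. Hence no countable list of exchange axioms describes them. Recognizing the finite ones is NP-complete for every fixed number of variables from six on. For linear orders induced by M-convex functions, both statements hold from four variables on, and recognition is undecidable for orders defined in Presburger arithmetic. With at most three variables, both finite problems are solvable in polynomial time.

**Keywords:** M-convex function, level set, quasi-convexity, NP-completeness, undecidability.

## 1 Result

M-convex functions, due to Murota [8, 9], serve as the convex functions on integral base polyhedra and include valuated matroids. Let $V=\{1,\dots,n\}$ and let $\chi_u$ be the unit vector of $u\in V$. Write $\mathrm{supp}^+$ and $\mathrm{supp}^-$ for the positive and negative support of a vector. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$ is *M-convex* if it satisfies

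**(M-EXC)** $\forall x,y\in\mathrm{dom}\,f$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$:
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

The domains of these functions are the integral base polyhedra, bounded or not, viewed as sets of lattice points. Put $\mathrm L(f,\alpha)=\{x\mid f(x)\le\alpha\}$ and $f[p](x)=f(x)+p\cdot x$. Shioura related M-convexity to the following property of a set $S\subseteq\mathbf Z^V$:

**(EXC)** $\forall x,y\in S$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$: $\ x-\chi_u+\chi_v\in S$ or $y+\chi_u-\chi_v\in S$.

**Theorem 1** ([14, Theorem 2]). *A function $f$ with nonempty domain is M-convex exactly when $\mathrm L(f[p],\alpha)$ satisfies (EXC) for all $p\in\mathbf R^V$ and $\alpha\in\mathbf R$.*

Forming $f[p]$ requires the numerical values of $f$. So two questions about the level sets of $f$ itself remain.

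- Which sets are level sets of M-convex functions?
- Which linear orders $\prec$ on a set $D$ are *M-convex*, in the sense that $x\prec y\iff f(x)<f(y)$ for some M-convex $f$ with $\mathrm{dom}\,f=D$?

The second is the discrete form of the convexifiability problem of de Finetti [1] and Fenchel [3]. In both, (EXC) gives a necessary condition, which led to the theory of quasi M-convexity [10]. For orders, a small example shows that it is not sufficient.

**Example.** Write $ab$ for $(a,-a,b,-b)$, and consider
$$00\prec10\prec01\prec11\prec02\prec20\prec21\prec12\prec22.$$
Each initial segment is closed under decreasing $a$ or $b$, and hence satisfies (EXC). On these nine points an M-convex function is a function of $a$ plus a function of $b$. Adding the inequalities for $10\prec01$, $02\prec20$ and $21\prec12$ would give $0<0$. □

We show that adding further axioms cannot repair this. By an *axiom* we mean any condition built from statements $x\in S$ or $x\prec y$ and fixed relations among integers, using Boolean connectives and quantifiers over integers. A countable list of axioms defines a Borel family in the product topology. An analytic set is *complete* if every analytic subset of $\{0,1\}^{\mathbf N}$ is a continuous preimage of it. Such a set is not Borel [5]. For $n\ge4$ consider the base polyhedron
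$$H=\{x\in\mathbf Z^V\mid x(1)+\dots+x(4)=0,\ \ x(1)+x(2)\ge0,\ \ x(i)=0\ (i>4)\}.$$

**Theorem 2.**
*(i) For $n\ge6$, the level sets of M-convex functions form a complete analytic subset of $\{0,1\}^{\mathbf Z^V}$.*
*(ii) For $n\ge4$, the M-convex orders on $H$ form a complete analytic subset of $\{0,1\}^{H\times H}$.*
*(iii) For $n\ge4$, it is $\Sigma^1_1$-complete, and in particular undecidable, whether a linear order on $H$ given by a Presburger formula is M-convex.*

**Theorem 3.** *Fix $n$, and let finite sets and orders be listed point by point.*
*(i) For $n\le3$, level sets and M-convex orders can be recognized in polynomial time.*
*(ii) For $n\ge4$, recognizing M-convex orders is NP-complete.*
*(iii) For $n\ge6$, recognizing level sets of M-convex functions is NP-complete.*

All sets produced by the reductions satisfy (EXC). In all orders produced, each initial segment $\{y\mid y\preceq x\}$ is finite and is a level set of a separable convex function on the same base polyhedron. The difficulty is to find one function for all segments.

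The closest earlier results concern a growing number of variables. By the four-point condition, M-convex functions on $\{\chi_i+\chi_j\mid i\ne j\}$ are the negatives of tree metrics, up to an additive constant. When $n$ is part of the input, NP-hardness therefore follows for orders from Shah and Farach-Colton [13], and for sets from the hardness of recognizing leaf powers [2]. In that setting there are only finitely many instances for each $n$.

Several ideas in the proof are borrowed. Linear relations are imposed by cancellation, as in additive conjoint measurement [12], where the example above is classical. Generic auxiliary points are used as in universality theorems [7]. Raising isolated values imitates the construction of sparse paving matroids. The reduction from trees to recurring computations follows [4].

## 2 Proof of Theorems 2 and 3

We begin with some tools. For $z\in\mathbf Z^V$ put $z^{ij}=z+\chi_i+\chi_j$. Four distinct indices give an *octahedron* of six points, with *diagonals* $\{z^{ij},z^{kl}\}$, $\{z^{ik},z^{jl}\}$, $\{z^{il},z^{jk}\}$. Applying (M-EXC) to each diagonal yields

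**(OCT)** the least of the three sums of $f$ over the diagonals is attained at least twice.

Points $x$ and $x-\chi_u+\chi_v$ with $u\ne v$ are *adjacent*. We use the following facts from [9, Chapter 6].

- **(F1)** If $\mathrm{dom}\,f$ is an integral base polyhedron, then $f$ is M-convex provided that, for all $x,y\in\mathrm{dom}\,f$ with $\|x-y\|_1=4$, the inequality of (M-EXC) holds for some choice of $u$ and $v$.
- **(F2)** An M-convex function extends to a convex function. Every nonminimizer in its domain is adjacent to a point of smaller value.
- **(F3)** Direct sums and nonempty restrictions to integral boxes preserve M-convexity.

An *inequality* will mean $\lambda>0$, where $\lambda$ is a nonempty sum of distinct real variables with coefficients $\pm1$. A *formula* is built from inequalities by "and" and "or". A *finite system* is one formula.

A *periodic system* has variables in stages $k=0,1,\dots$, each stage being a copy of one finite set. It consists of a formula $\Phi_0$ in stages $0,1$ and its shifts $\Phi_k$ to stages $k,k+1$. Certain variables, the same in each stage, are *inputs*. An input $y$ occurs only in inequalities $\pm y>0$, and its sign is prescribed. These signs need not be periodic.

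Values are *tame* if they are $O(k+1)$ in stage $k$. In the finite case all values are tame. Let
$$T=\{(\xi,\eta)\in\mathbf R^2\mid \min\{0,\xi,\eta\}\text{ is attained at least twice}\}.$$

**Lemma 4.** *A system can be converted into a list of inequalities $\sigma_c\ell_c>0$, with $\sigma_c=\pm1$, in pairs of variables $(\xi_j,\eta_j)$, $j=1,2,\dots$, such that:*

*(a) If the list has a solution with $\min\{\xi_j,\eta_j\}\le0$ for all $j$, then the system has a solution.*

*(b) If the system has a tame solution, then for any numbers $\varepsilon_c>0$ the list has a tame solution with $(\xi_j,\eta_j)\in T$ and $|\ell_c|<\varepsilon_c$ for all $j,c$.*

*In the finite case this takes polynomial time. In the periodic case the pairs and the forms $\ell_c$ are periodic, and only the $\sigma_c$ depend on the inputs.*

*Proof.* Make each original variable $y$ the first member of a pair whose second member is unused. For (b), give that member the value $\min\{0,y\}$.

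Next remove the disjunctions from the inside out. For "$\Phi$ or $\Psi$", where both are already lists, take a new pair $(\xi,\eta)$. Add $\xi$ to every form in $\Phi$, add $\eta$ to every form in $\Psi$, and require both lists. If $\min\{\xi,\eta\}\le0$, this implies $\Phi$ or $\Psi$. Conversely, if $\Phi$ holds, set $\xi$ and the auxiliary pairs of $\Psi$ to zero, and let $\eta$ exceed by one the largest absolute value of a form in $\Psi$. The other case is symmetric.

Now replace each inequality $\lambda>0$ by $\lambda+\xi>0$ and $\lambda+\eta>0$, with another new pair. Taking $\xi=\eta$ slightly above $-\lambda$ makes both forms arbitrarily small.

Finally, add $\sigma y>0$ for each input $y$ with prescribed sign $\sigma$. For (b), shrink the inputs before choosing the auxiliary pairs. ∎

From now on take $n=4$, and fix such a list. We attach *gadgets* in $H$ to it, and call their points *marked*. A gadget belongs to the stage of its pair or inequality.

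The pair $j$ receives the octahedron at $z_j=(-2j,\,2j+1,\,-2j-3,\,2j)$. For a function $g$ put
$$\begin{aligned}
\xi_j(g)&=[g(z_j^{13})-g(z_j^{12})]+[g(z_j^{24})-g(z_j^{34})],\\
\eta_j(g)&=[g(z_j^{14})-g(z_j^{12})]+[g(z_j^{23})-g(z_j^{34})].
\end{aligned}$$
On this octahedron, (OCT) says that $(\xi_j(g),\eta_j(g))\in T$.

Suppose $\ell_c$ has $r$ variables, and substitute these expressions. List the $r$ first brackets and then the $r$ second brackets in the same order, reversing those with coefficient $-1$. This gives
$$\ell_c(g)=\sum_{i=1}^{2r}[g(p_i)-g(q_i)].$$
We suppress the index $c$ on $r$, $p_i$, $q_i$ and on the rectangles below.

The points $\langle a,b\rangle=(a,-a,b,-b)$ form the *face* of $H$. No octahedron gadget meets it. Each $(c,i)$ receives a *rectangle*
$$Q_i=\langle a,b\rangle,\quad P_i=\langle a',b\rangle,\quad R_i^-=\langle a,b'\rangle,\quad R_i^+=\langle a',b'\rangle,$$
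where the positive integers $a,a',b,b'$ are still to be chosen. A function $g$ is *balanced* if $g(P_i)-g(Q_i)=g(R_i^+)-g(R_i^-)$ on every rectangle.

The marked points are partitioned into finite *clusters* of two kinds:

- an octahedron vertex $p$, together with all $P_i$ with $p_i=p$ and all $Q_i$ with $q_i=p$, over all $c$;
- a pair $\{R_i^+,R_{i+1}^-\}$, with indices modulo $2r$.

The points of a cluster lie in different gadgets.

**Lemma 5.** *One can choose the rectangles, a base polyhedron $D\subseteq H$, and a separable convex function $f_0$ on $D$, independently of the signs $\sigma_c$, with the following properties.*

*(a) In the periodic case $D=H$. In the finite case $D$ is the intersection of $H$ with a box containing $0$, the octahedra, and $2x$ for each rectangle corner $x$. The function $f_0$ has finite level sets and the unique minimizer $0$.*

*(b) Points of different gadgets differ in all four coordinates. Two distinct points have the same value of $f_0$ if and only if they lie in one cluster.*

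*(c) Let $h$ be a tame balanced function on the marked points with $(\xi_j(h),\eta_j(h))\in T$ for all $j$, and let $\rho>0$. There are $\varepsilon\in(0,1]$ and an M-convex $f$ with domain $D$ such that $f=f_0+\varepsilon h$ on the marked points and*
$$|(f-f_0)(x)-(f-f_0)(y)|\le\rho\,|f_0(x)-f_0(y)|\quad\text{whenever }f_0(x)\ne f_0(y).\tag{1}$$
*If all $\xi_j(h)$ and $\eta_j(h)$ vanish, then $f$ is separable convex.*

*(d) In the finite case the construction takes polynomial time, and $f_0$ has polynomially bounded integer values. In the periodic case each marked point moves by a fixed vector from stage to stage, and a Presburger formula for $f_0(x)<f_0(y)$ can be computed.*

*Proof.* See Appendix. ∎

We now define an order and a set. Call $z_j^{12},z_j^{34}$ *low* and the other four vertices *high*. If $\sigma_c=1$, call $P_i,R_i^-$ low and $Q_i,R_i^+$ high; if $\sigma_c=-1$, do the opposite. Unmarked points are low. The order $\prec$ sorts $D$ by $f_0$, breaks ties by putting low before high, and breaks remaining ties lexicographically.

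Let $\alpha_0<\alpha_1<\cdots$ be the values of $f_0$, and put $K_i=f_0^{-1}(\alpha_i)$. In the finite case append one more value, larger by one, whose class $K_i$ is empty. Choose integers $N_i\ge2$ so that
$$\mu_i=(\alpha_i-\alpha_{i-1})/N_i\quad\text{satisfies}\quad\sup_i\mu_{i+1}/\mu_i<1.$$
In the finite case take $N_i=(i+1)(\alpha_i-\alpha_{i-1})$. Put $t_i=N_1+\dots+N_i$, with $t_0=0$, and
$$D_t=\begin{cases}K_0\cup\dots\cup K_{i-1}&(t_{i-1}<t<t_i),\\
K_0\cup\dots\cup K_{i-1}\cup\{x\in K_i\mid x\text{ is low}\}&(t=t_i).\end{cases}$$
Finally let
$$S=\{(x,t,-t)\mid x\in D_t\}\subseteq\mathbf Z^6.$$

**Claim 1:** Each initial segment of $\prec$ is a level set of a separable convex function on $D$, and $S$ satisfies (EXC).

For the segment ending at $x$, let $h=1$ on every gadget containing a point $y\succ x$ with $f_0(y)=f_0(x)$, and let $h=0$ on the other gadgets. Lemma 5(c) with $\rho=1/2$ gives a separable convex $f$ for which the segment is $\mathrm L(f,f(x))$.

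Consider two points of $S$ and an index $u$ as in (EXC). If $u\in\{5,6\}$, let $v$ be the other of these indices. One of the two exchanges increases $t$, and so stays in $S$. If $u\le4$, take $v$ from (M-EXC) for $f_0$. By Lemma 5(b), adjacent points have different values. Hence one exchange strictly decreases $f_0$, and so stays in $S$. [End of Claim 1]

**Claim 2:** If the system has a tame solution, then $\prec$ is M-convex and $S$ is a level set of an M-convex function.

Take a solution from Lemma 4(b). Put $h(z_j^{13})=\xi_j$, $h(z_j^{14})=\eta_j$, and $h=0$ at the other octahedron vertices. Put
$$h(P_i)=h(p_i),\quad h(Q_i)=h(q_i),\quad h(R_1^-)=0,\quad h(R_{i+1}^-)=h(R_i^+)\ \ (i<2r),$$
where $h(R_i^+)$ is determined by balance. Then $h$ is constant on every cluster other than the pairs $\{R_{2r}^+,R_1^-\}$. On such a pair, $h(R_{2r}^+)-h(R_1^-)=\ell_c$, whose sign agrees with $\prec$.

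Perturb $h(P_i)$, $h(Q_i)$ and $h(R_{i+1}^-)-h(R_i^+)$ so that $h$ increases strictly along $\prec$ on the other clusters too, and recompute by balance. Each cluster involves finitely many $c$. We may therefore keep the changes small relative to each $|\ell_c|$ concerned, which preserves the order on the last pairs. By taking the $\varepsilon_c$ small, we may also assume that $h$ is tame and varies by less than $\mu_{i+1}/8$ on $K_i$.

Apply Lemma 5(c) with a small $\rho\le1/8$. The resulting $f$ induces $\prec$.

For each nonempty $K_i$ choose $\theta_i$, within $\rho\mu_{i+1}$ of a value of $f$ on $K_i$, such that $f\le\theta_i$ at its low points and $f>\theta_i$ at its high points. For the appended class put $\theta_i=\theta_{i-1}+1$. Interpolate $\theta(t_i)=\theta_i$ linearly. By (1), the slope on $[t_{i-1},t_i]$ lies between $(1-3\rho)\mu_i$ and $(1+3\rho)\mu_i$. Hence $\theta$ is concave when $\rho$ is small.

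All values of $f$ on $K_i$ are within $\mu_{i+1}/4$ of $\theta_i$, which is less than one step of $\theta$ on either side of $t_i$. Thus $D_t=\mathrm L(f,\theta(t))$. The function $F(x,t,-t)=f(x)-\theta(t)$, equal to $+\infty$ elsewhere, is M-convex by (F3), and $S=\mathrm L(F,0)$. [End of Claim 2]

Call $g:D\to\mathbf R$ *faithful* if it is balanced, satisfies (OCT) on the octahedron gadgets, and in each cluster is smaller at every low point than at every high point.

**Claim 3:** If a faithful $g$ exists, then the system has a solution.

Choose $\bar g$ constant on each cluster, with $g\le\bar g$ at low points and $g>\bar g$ at high points. Then $\xi_j(\bar g)\le\xi_j(g)$ and $\eta_j(\bar g)\le\eta_j(g)$, so $\min\{\xi_j(\bar g),\eta_j(\bar g)\}\le0$. If $\sigma_c=1$, then
$$\ell_c(\bar g)>\sum_i[g(P_i)-g(Q_i)]=\sum_i[g(R_i^+)-g(R_{i+1}^-)]>0.$$
If $\sigma_c=-1$, both inequalities are reversed. Lemma 4(a) applies. [End of Claim 3]

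**Claim 4:** If $\prec$ is M-convex, or if $S$ is a level set of an M-convex function, then a faithful $g$ exists.

A unit square of the face contains two diagonals of an octahedron. The third diagonal joins a point $w^+$ with $x(1)+x(2)=1$ to a point $w^-\notin H$. A function is balanced if its two diagonal sums agree on every unit square inside the rectangles.

[Case 1: $f$ induces $\prec$] Since $f(w^-)=+\infty$, these sums agree by (OCT). Take $g=f$.

[Case 2: $S=\mathrm L(F,0)$] Write $F_t(x)=F(x,t,-t)$. Let $x\in D_t$ and $y\in D_{t+1}$ be adjacent. The corresponding points of $S$ form a diagonal of an octahedron, with sum at most $0$. One of the other diagonals lies off the hyperplane $x(5)+x(6)=0$, so its sum is positive. By (OCT),
$$F_t(x)+F_{t+1}(y)=F_{t+1}(x)+F_t(y).\tag{2}$$

By (F2), every $y\in D_{t+1}$ is joined to $0$ by a path along which $f_0$ decreases. Since $N_i\ge2$, all points of this path after $y$ lie in $D_t$. Thus (2) shows that $F_t-F_{t+1}$ is finite and constant on $D_{t+1}$.

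Consequently $g(x)=F_t(x)-F_t(0)$ has the same value for all $t$ such that $x\in D_t$ or $x\in D_{t+1}$. For $x\in D_t$ and $y\in D_{t+1}\setminus D_t$ we have $F_t(x)\le0<F_t(y)$, so $g(x)<g(y)$. Hence $g$ separates low from high points in each cluster, and $g\ge g(0)=0$. Taking $t$ large shows that $g$ satisfies (OCT) on the gadgets.

It remains to prove balance. Given a unit square inside a rectangle, choose $t$ such that $D_t$ contains $w^+$, the four corners $x$, and the points $2x$. By (F2) and (F3), each corner satisfies
$$F_t(x)\le\tfrac12\bigl(F_t(0)+F_t(2x)\bigr)\le\tfrac12F_t(0).$$
So both diagonal sums of the square are at most $F_t(0)$. On the other hand, $F_t(w^+)\ge F_t(0)$ and $F_t(w^-)>0$. The third sum is therefore strictly the largest, and (OCT) makes the other two equal. [End of Claim 4]

Padding with zero coordinates transfers these claims to larger $n$, by (F3). We can now prove the theorems.

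*Proof of Theorem 3.* A CNF formula becomes a finite system when the literals $y$ and $\neg y$ are replaced by $y>0$ and $-y>0$. The order $\prec$ and the set $S$ can be listed in polynomial time. Claims 2–4 then give NP-hardness in (ii) and (iii).

For membership in NP, note that (EXC) makes a level set connected under adjacency. Its bounding box therefore has polynomially many lattice points for fixed $n$, and we may restrict $f$ to that box. Guess the domain, if it is not given, and guess $v$ for each instance of (M-EXC). What remains is a linear system in the values of $f$.

For $n\le3$, every integral base polyhedron is the intersection of a box with a hyperplane of constant coordinate sum. In the set problem we may thus take the corresponding section of the bounding box as the domain. In the order problem we check that the given domain is a base polyhedron. For $\|x-y\|_1=4$ the unordered pair of exchanged points is unique. By (F1), both problems are linear programs. ∎

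*Proof of Theorem 2.* Each property asserts the existence of a real function on a countable set satisfying an arithmetical condition. This gives the analytic and $\Sigma^1_1$ upper bounds.

For hardness, consider a nondeterministic finite automaton with counters. A transition has a source, a target and a letter. It may test counters for zero, and it adds $0$ or $\pm1$ to each counter. Counters start at zero and must stay nonnegative. An infinite word is *accepted* if some run uses designated accepting transitions infinitely often. Our words begin with a special letter, carried only by a starting transition.

We describe acceptance by a periodic system. Stage $k$ has an input $a_k$ for each letter $a$, prescribed to be positive if the $k$th letter is $a$ and negative otherwise. It also has variables $q_k$ for each state $q$, variables $c_k^\pm$ for each counter $c$, and $e_k^\pm,\delta_k,\delta_k'$. The formula $\Phi_k$ requires
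$$0<e_k^-<e_{k+1}^-<e_{k+1}^+<e_k^+,\qquad 0<\delta_k<\delta_k'<e_k^+,\qquad c_k^-+e_k^->0\ \text{ for all }c,$$
and, for at least one transition, all of the following:

- $a_k>0$ for its letter, $q_{k+1}>0$ for its target, and $q_k<0$ for all states except its source;
- $c_{k+1}^-<c_k^-+d\,e_k^\pm$ and $c_{k+1}^+>c_k^++d\,e_k^\pm$ for both signs, where $d$ is its increment of $c$;
- $c_k^+<e_k^-$ if it tests $c$ for zero;
- $c_k^-<0<c_k^+$ for all $c$, if it is the starting transition;
- $\delta_{k+1}>\delta_k+\delta_k'$, unless it is accepting.

Given a solution, select such a transition for each $k$. These transitions fit together and read the word. Let $c_k$ be the resulting integer counter values, and take $e$ in all intervals $(e_k^-,e_k^+)$. Induction gives $c_k^-<c_ke<c_k^+$. Hence $c_k>-1$ always, and $c_k<1$ at each zero test. The positive bounded sequence $\delta_k$ at least doubles at each nonaccepting step. So the word is accepted.

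Conversely, an accepting run gives a tame solution. Use $\pm1$ for letters and states, and put
$$e_k^\pm=1\pm4^{-k-2},\quad c_k^\pm=c_k\pm\bigl(\tfrac12-4^{-k-1}\bigr),\quad \delta_k=3^{-n_k-1},\quad\delta_k'=\tfrac32\delta_k.$$
Here $n_k\ge0$ is the time from step $k$ to the first accepting step at or after $k$.

By Claims 2–4, acceptance is equivalent both to $\prec$ being M-convex and to $S$ being a level set. Both objects depend continuously on the word. By Lemma 5(d), $\prec$ has a computable Presburger definition when the word is constant after its first letter.

The trees on $\mathbf N$ with an infinite branch form a complete analytic set [5, Section 27]. For recursive trees, having an infinite branch is $\Sigma^1_1$-complete [11, Chapter 16]. Enumerate the nonempty finite sequences as $\nu_1,\nu_2,\dots$, with parents before children. Counter machines simulate Turing machines [6], so an automaton can proceed as follows.

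It stores a current node, initially the root. In round $i$, if $\nu_i$ is in the tree and is a child of the current node, it may move there through an accepting transition. It has an accepting run exactly when the tree has an infinite branch.

For (iii), the automaton computes membership in the given recursive tree and reads only blanks after the first letter. For (i) and (ii), one fixed automaton begins round $i$ by waiting for a letter that tells whether $\nu_i$ is in the tree. Separate these letters by fixed blocks of blanks long enough for every round to finish. This is possible because each round has finitely many possible histories. The word then depends continuously on the tree. ∎

**Remark 1.** Ordinary convexity behaves differently. A linear order on $D$ with finite initial segments is induced by a convex function if and only if no point lies in the convex hull of its predecessors. Necessity is clear. For sufficiency, treat the points in order. Choose $f(x)$ above all earlier values and above all affine functions chosen so far. Then choose an affine function equal to $f(x)$ at $x$ and below $f$ at its predecessors. The supremum of these affine functions induces the order. □

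**Remark 2.** For finite orders the threshold $n=4$ is exact unless P = NP. For single sets the cases $n=4,5$ remain open, since passing from $\prec$ to $S$ costs two coordinates. We make no claim about infinite sets or orders with $n\le3$. □

## Appendix: Proof of Lemma 5

Put $\hat x=(x(1),-x(2),x(3),-x(4))$. We construct
$$f_0(x)=\sum_{i=1}^4\varphi_i(\hat x(i))$$
with each $\varphi_i$ positive, strictly convex and minimized at $0$. The octahedra use negative arguments, and different octahedra use different arguments of each $\varphi_i$. The rectangles will use positive arguments. Let $m$ be the number of pairs in the finite case, and the number per stage in the periodic case. Put $\Lambda=\exp(2m)$.

**Claim 1:** Let $c_0<\dots<c_r$ have gaps at least $1$, and let $c_r-c_0\le W$. There is an increasing sequence from $c_0$ to $c_r$ through all $c_i$, with at most $6W^2$ steps and second differences at least $\delta=1/(1000W^4)$, whose last step is less than twice its first.

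Cut the $i$th gap, of length $g_i$, into $n_i$ equal steps, where $6r-3i<n_i/g_i<6r-3i+2$. The steps lie between $1/(6r-1)$ and $1/(3r)$, and grow by more than $1/(36r^2)$ from one gap to the next. Lower the $j$th point of gap $i$ by $\delta j(n_i-j)$. The second differences inside each gap become $2\delta$. Each step changes by at most $0.006/r^2$, so the other assertions follow. [End of Claim 1]

We choose *parameters* one at a time from open intervals. Every value $\varphi_i(t)$ will be an integer linear form in them.

[Step 1] Each $\varphi_i(t)$ with $t<0$ is a parameter. In the finite case take it in $(4t^2,4t^2+1)$, for $t\ge-2m-3$. In the periodic case take it in $(2\exp(-t),\,2.1\exp(-t))$, with $\varphi_i(t-2m)=\Lambda\varphi_i(t)$. In both cases these values are strictly convex in $t$, exceed $4$, and satisfy $\varphi_i(-2)>2\varphi_i(-1)$. They determine $f_0$ on the octahedra.

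[Step 2] For each $c$ take a parameter $s_0$ in the unit interval just above $\sum_if_0(q_i)$. Put
$$s_i=s_{i-1}+f_0(p_i)-f_0(q_i).$$
By separability, the increments have the form $d_1,\dots,d_r,-d_1,\dots,-d_r$. The forms $d_i$ are linearly independent, because each involves its own value of $\varphi_3$ or $\varphi_4$. So $s_0,\dots,s_{2r-1}$ are distinct forms and $s_{2r}=s_0$.

For each rectangle take a parameter $B$ with $2<B<\min\{f_0(p_i),f_0(q_i)\}-2$. Put
$$A=f_0(q_i)-B,\qquad A'=f_0(p_i)-B,\qquad B'=B+s_{i-1}-f_0(q_i).$$
Call $A,A'$ *column values* and $B,B'$ *row values*. All of them exceed $2$, and over all rectangles they are distinct forms. In the periodic case, obtain $s_0$ and $B$ in stage $k$ by multiplying those of stage $0$ by $\Lambda^k$.

[Step 3] The choice described below makes the column and row values distinct numbers. Use Claim 1, after scaling, to find a strictly convex increasing sequence $\gamma(0)=2,\gamma(1),\dots$ through all of them.

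In the finite case let $\gamma(M)$ be the largest of these values. Continue with second differences $1$ up to $2M$, and put
$$D=\{x\in H\mid-2m-3\le\hat x(i)\le2M\ \ (i=1,\dots,4)\}.$$
In the periodic case move the values into $[2,2\Lambda]$ by powers of $\Lambda$, and interpolate there in $\pi$ steps, say. Extend by $\gamma(t+\pi)=\Lambda\gamma(t)$. Strict convexity persists because $\Lambda>2$.

Place each rectangle so that $\gamma(a)=A$, $\gamma(a')=A'$, $\gamma(b)=B$ and $\gamma(b')=B'$. Impose $\varphi_2(t)=\gamma(t)-\varphi_1(t)$ at column positions, and $\varphi_4(t)=\gamma(t)-\varphi_3(t)$ at row positions. All other $\varphi_i(t)$ with $t\ge0$ are parameters. Take them so close to $\gamma(t)/2$ that $\varphi_i$ is strictly convex with its minimum at $0$. In the periodic case require $\varphi_i(t+\pi)=\Lambda\varphi_i(t)$ for $t$ beyond all positions used in stage $0$.

The corners $Q_i,P_i,R_i^-,R_i^+$ now have the values $f_0(q_i),f_0(p_i),s_{i-1},s_i$. Thus $f_0$ is constant on clusters. Part (a) and the first assertion of (b) also hold.

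We make the choices *generic* in the following sense. A signed sum of at most eight values $\varphi_i(t)$, column values and row values is zero only if it is the zero form.

In the finite case there are polynomially many such sums. Each forbids at most one value of the last parameter it contains. All intervals have at least inverse polynomial length. So we can choose greedily from $(1/N)\mathbf Z$ in Steps 1 and 2, and from $(1/NN')\mathbf Z$ in Step 3, with $N,N'$ polynomially bounded. Multiplying by $NN'$ proves (d) in this case.

In the periodic case only finitely many parameters are chosen freely, the others being their multiples by powers of $\Lambda$. Choose them as nonzero rational multiples of square roots of distinct primes. Since $\Lambda$ is transcendental, all parameters are linearly independent over $\mathbf Q$. Moreover, the sign of any given rational combination can be computed.

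Call a nonempty signed sum of distinct terms $\varphi_i(t)$ *admissible* if it has at most one positive and one negative term for each $i$. After common terms are cancelled, $f_0(x)-f_0(y)$ is admissible for $x\ne y$.

**Claim 2:** An admissible sum vanishes only if it is $f_0(x)-f_0(y)$ for two points of one cluster. In that case it has eight terms.

By genericity, such a sum is the zero form. To cancel the parameters of Step 3, its terms with $t\ge0$ must combine into column and row values. There is at most one column of each sign and one row of each sign. To cancel $B$, the signed numbers of columns and rows taken from each rectangle must agree.

If both rows of a rectangle occur, then no other row occurs, and the parameter $s_0$ in $B'-B$ cannot cancel.

If both columns of a rectangle occur, then no other column occurs, and hence no row. Since $p_i$ and $q_i$ differ in coordinate $2$, the difference $A'-A=f_0(p_i)-f_0(q_i)$ contains a parameter $\varphi_2(t)$ with $t<0$. It cannot cancel, because both places for $\varphi_2$ are already used.

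So each rectangle contributes either nothing or one corner value with a sign. There are three possibilities.

- With no corner, the sum is a nonzero form in the parameters of Step 1.
- With one corner, its value contains no $s_0$. It equals $f_0(p)$ for the octahedron vertex $p$ in its cluster, and the remaining terms are those of $f_0(p)$.
- With two corners, there is no room for other terms. Different clusters have different forms as their values, so the corners lie in one cluster.

This also completes (b). [End of Claim 2]

**Claim 3:** There is a computable $\kappa>0$ such that every nonzero admissible sum has absolute value at least $\kappa$ times its largest term.

Only the periodic case needs proof. Every term is $\beta\Lambda^k$ with $\beta$ in a fixed finite set of positive numbers. We use induction on the number of terms, starting from the constant $1$ for a single term.

Let $U$ be the largest term, and delete a smallest term. The remainder has at most seven terms, so it is nonzero by Claim 2. By induction its absolute value is at least $\kappa'U$. If the deleted term is at most $\kappa'U/2$, we are done. Otherwise all exponents lie within a bounded distance of each other. The ratio of the sum to $U$ then takes only finitely many values, and we can bound the nonzero ones away from zero. [End of Claim 3]

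In the periodic case the data $(\beta,k)$ of $\varphi_i(t)$ are Presburger-definable from $t$. By Claim 3, the sign of a nonzero $f_0(x)-f_0(y)$ is determined by the uncancelled terms whose exponents are within a fixed computable distance of the largest. This is a finite case distinction. The pairs with difference zero are those within clusters, and they are definable because marked points move by fixed vectors from stage to stage. This proves (d).

It remains to prove (c). On each octahedron gadget two diagonal sums of $h$ are equal, and the third exceeds them by some amount $b\ge0$. Subtract $b$ at one vertex of that diagonal, and call this amount the *bump* at that vertex. The remainder has three equal diagonal sums, so it is affine on the octahedron. On each rectangle, $h$ is separable by balance.

Different gadgets use different arguments. Hence, on the marked points,
$$h(x)=\sum_i\psi_i(\hat x(i))+b(x),$$
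where $b\ge0$ records the bumps and $\psi_i$ vanishes at unused arguments. Extend $h$ to $D$ by this formula, and put $f=f_0+\varepsilon h$.

The function $h$ is tame, whereas the terms of $f_0$ on gadgets of stage $k$ grow like $\Lambda^k$. So there is a constant $C$ with
$$|\psi_i(t)|\le C\varphi_i(t),\qquad b(x)\le C\min_i\varphi_i(\hat x(i)).$$
If $U$ is the largest uncancelled term of $f_0(x)-f_0(y)$, then $|h(x)-h(y)|\le10CU$. Claim 3 therefore gives (1) for small $\varepsilon$.

By finiteness or self-similarity, the second difference of $\varphi_i$ at $t$ is at least a fixed positive multiple of $\varphi_i(t-1)+\varphi_i(t)+\varphi_i(t+1)$. For small $\varepsilon$, the second difference of $\varphi_i+\varepsilon\psi_i$ at $t$ is thus at least $2\varepsilon C\varphi_i(t)$. We verify (F1) for $x,y\in D$ with $\|x-y\|_1=4$.

[Case 1: $|x(i)-y(i)|=2$ for some $i$] Both exchanged points have the middle argument $t$ in coordinate $i$. The exchange lowers the sum of the separable part by at least $2\varepsilon C\varphi_i(t)$. This covers the bumps at both exchanged points.

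[Case 2: $\{x,y\}$ is a diagonal of an octahedron] The separable part has the same sum on all three diagonals. Suppose the octahedron lies in $D$. No two bumps are adjacent, so one of the other two diagonals carries none. If the octahedron does not lie in $D$, then $\{x,y\}$ is a diagonal of a unit square of the face. The other diagonal of that square carries no bump.

Hence $f$ is M-convex. If all $\xi_j(h)$ and $\eta_j(h)$ vanish, there are no bumps and $f$ is separable convex. ∎
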